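# Sharp limits of improved doubly robust value search for individualized treatment rules

Claude

*Autonomous unpublished manuscript*

## Abstract

Improved doubly robust estimators refit the outcome model for each candidate treatment rule so as to minimize the variance of its estimated value. We ask whether the rule that maximizes this estimate is consistent. We consider a balanced randomized trial with a correctly specified linear outcome model and normal errors, and exact maximization over the rules whose fit is identified. For linear rules and $k$ Gaussian covariates, there is a sharp threshold at $k=2\log n/\log\log n$. Below it, the learned rule is consistent. Above it, and up to a small power of $n$, the reported value diverges and the learned rule is asymptotically a coin toss between treating almost everyone and almost no one. For covariates uniform on a ball of fixed dimension $k\ge2$, the largest error caused by refitting has exact order $n^{-2/(k+1)}$. For uniform covariates and rectangle or interval rules, consistency fails in fixed dimension, with an explicit Fréchet limit for intervals. In contrast, the augmented estimator of Pan and Zhao (2021), which is asymptotically equivalent for each fixed rule, is uniformly doubly robust over every class of finite Vapnik–Chervonenkis dimension, under overlap, tail and pilot conditions.

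**Keywords:** Double robustness; Individualized treatment rule; Random polytope; Uniform convergence; Value search

## 1 Introduction

An individualized treatment rule (ITR) assigns treatment on the basis of patient covariates, and its value is the mean outcome it would produce in the population. Value-search methods estimate the value of every rule in a class and select the largest (Zhang et al., 2012). When all rules are evaluated with one set of weighted or doubly robust (DR) scores, the theory is well developed. The regret over a class of Vapnik–Chervonenkis (VC) dimension $v$ is of order $(v/n)^{1/2}$ (Kitagawa and Tetenov, 2018; Athey and Wager, 2021).

A separate literature fits the outcome model so as to minimize the variance of the DR estimator (Rubin and van der Laan, 2008; Cao et al., 2009; Farajtabar et al., 2018). Pan and Zhao (2021) brought this idea to value search, where the best coefficients depend on the rule and must be refitted for each candidate. They gave an inverse-probability weighted estimating equation for these coefficients. Having noticed that it is unstable when few subjects follow a rule, they also gave an augmented equation. They proved that the two are asymptotically equivalent for a fixed rule when the propensity score is correct, and preferred the second in small samples.

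We ask whether the instability disappears as the sample grows. Each rule is eventually followed by many subjects, but a larger sample also offers more small subgroups to search. Some of them contain exactly as many treated subjects as coefficients, lying almost in a hyperplane. The fitted model then makes an enormous prediction for a control in that subgroup, and the search selects it.

Least squares is known to be erratic when there are as many parameters as observations (Breiman and Freedman, 1983). Failures of DR methods with one high-dimensional or interpolating fit have also been described (Brandfonbrener et al., 2020; Jain et al., 2026). In our setting the model is small and correct, and the failure is created by the search. The closest mathematical work concerns the least singular value over all square submatrices of a Gaussian matrix with proportional dimensions (Rademacher and Shu, 2020; Shmalo, 2026). We borrow from Rademacher and Shu the idea of a second-order argument over a family of subsets with small overlaps. Here the subsets must be cut out by a rule, so they depend on the data, and the dimension can be far smaller than $n$.

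This article makes two contributions. (1) We determine the size of the error caused by refitting in several basic designs, and show when it destroys the learned rule. To our knowledge, these are the first rates and thresholds for value search with a variance-minimizing fit for each rule. (2) We prove that augmentation removes this error without any rank condition. Two estimators that are equivalent for every fixed rule can therefore differ in whether their maximizers are consistent.

Section 2 describes the estimators and the source of the error. Section 3 gives the theoretical results, and Section 4 solves an example with one biomarker. Section 5 contains a discussion. Proofs are in the appendices.

## 2 Method

### 2.1 Background and preliminaries

We observe $n$ independent copies of $(X,A,Y)$, where $X\in\mathbb R^k$ has law $\mu$ and $A\in\{-1,1\}$. Subjects with $A=1$ are called treated, and the others controls. Let $Q_0(x,a)=E(Y\mid X=x,A=a)$. Under the usual causal assumptions, a rule $d$ has value $V(d)=E[Q_0\{X,d(X)\}]$. Its regret in a class $\mathcal D$ is $V^*-V(d)$, where $V^*=\sup_{\mathcal D}V$.

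For a specified propensity score $\pi(a,x)$ and an outcome model $Q$, the DR estimator is

$$
\hat V(d;Q)=\mathbb P_n\left(Q\{X,d(X)\}+\frac{I\{A=d(X)\}}{\pi\{d(X),X\}}\,[Y-Q\{X,d(X)\}]\right). \tag{1}
$$

We write $\hat V_0(d)=\hat V(d;Q_0)$ for the oracle estimator. The working model is $Q(x,a;\beta)=g(x)^\top\beta_a$, with $g(x)=(1,x^\top)^\top$ and $g_i=g(X_i)$. The sets $d^{-1}(1)$ and $d^{-1}(-1)$ are the *regions* of $d$. For a set $H$, put

$$
I(H)=\{i:X_i\in H\},\qquad I_a(H)=\{i\in I(H):A_i=a\}.
$$

### 2.2 The two improved estimators

Fix $a$ and $H=d^{-1}(a)$. Write $\pi_i=\pi(a,X_i)$, $w_i=(1-\pi_i)/\pi_i$ and $R_i=I(A_i=a)$. The two equations of Pan and Zhao (2021, Section 2.2) become

$$
\sum_{i\in I(H)}w_i\frac{R_i}{\pi_i}(Y_i-g_i^\top\beta_a)g_i=0, \tag{2}
$$

$$
\sum_{i\in I(H)}w_i(\tilde Y_i-g_i^\top\beta_a)g_i=0,\qquad
\tilde Y_i=\hat Q_0(X_i,a)+\frac{R_i}{\pi_i}\{Y_i-\hat Q_0(X_i,a)\}, \tag{3}
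$$

where $\hat Q_0$ is a pilot estimator. Substituting their solutions into (1) gives the *improved* estimator $\hat V_1(d)$ and the *augmented* estimator $\hat V_2(d)$, respectively. Equation (2) is also the fit that Farajtabar et al. (2018) use for deterministic policies.

We study $\hat V_1$ under conditions that favor it.

**Model (M).** The law $\mu$ has a density. Treatment is assigned by a fair coin independent of $X$, and $\pi\equiv1/2$. The outcome is $Y=g(X)^\top\beta_{0,A}+\sigma\epsilon$, with $\epsilon\sim N(0,1)$ independent of $(X,A)$ and $\sigma>0$ fixed. The dimension and coefficients may depend on $n$, but $E\{Q_0(X,a)^2\}$ stays bounded.

Under (M), equation (2) is ordinary least squares on $I_a(H)$. Call $H$ *regular for $a$* if $I(H)$ is empty or $|I_a(H)|\ge k+1$. Otherwise $\beta_a$ is not identified. We discard such rules, and let $\mathcal D_n$ contain those $d\in\mathcal D$ for which $d^{-1}(a)$ is regular for $a$, for both values of $a$. Let $\hat d_1$ be any maximizer of $\hat V_1$ over $\mathcal D_n$, and define

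$$
\Delta_n=\sup_{d\in\mathcal D_n}|\hat V_1(d)-\hat V_0(d)|,\qquad \tau_n=E|Q_0(X,1)-Q_0(X,-1)|.
$$

### 2.3 The error caused by refitting

For a set $H$, let

$$
G=\sum_{I(H)}g_ig_i^\top,\quad G_a=\sum_{I_a(H)}g_ig_i^\top,\quad U_a=-a\sum_{I(H)}A_ig_i,\quad Z_a=\sigma\sum_{I_a(H)}\epsilon_ig_i.
$$

Under (M), the fitted coefficient has error $G_a^{-1}Z_a$. Hence (1) gives

$$
\hat V_1(d)-\hat V_0(d)=\frac1n\sum_aT_a\{d^{-1}(a)\},\qquad T_a(H)=U_a^\top G_a^{-1}Z_a, \tag{4}
$$

with $T_a(H)=0$ when $I(H)$ is empty. This error does not involve $\beta_0$.

Suppose that $H$ contains $k+1$ treated subjects and one control. Let $\lambda_i$ be the barycentric coordinates of the control with respect to the treated simplex. The fit interpolates, so

$$
T_1(H)=\sigma\sum_{i\in I_1(H)}(\lambda_i-1)\epsilon_i. \tag{5}
$$

The next result shows that $M$ nearly disjoint subgroups produce an error of order nearly $M$. An average of $M$ well-behaved fits would have a maximum of order only $(\log M)^{1/2}$.

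**Proposition 1.** *Assume (M) with $\mu$ log-concave. Let $H_1,\dots,H_M$ be convex sets of probability $y=(k+2)/n$. Put $\eta_{ij}=\mu(H_i\cap H_j)/y$ and $\eta=\max_{i\ne j}\eta_{ij}$. For $t\ge1$, the probability that no $H_j$ is regular for $1$ with $T_1(H_j)\ge\sigma t$ is at most*

$$
C\left\{\frac{2^kkt}{M}+k^8\eta+\frac{k^2}{n}+\frac{k^5t}{M^2}\sum_{i\ne j}(9\eta_{ij})^k\right\},
$$

*where $C$ is an absolute constant.*

The proof is in Appendix B.

## 3 Theoretical results

We say that $\hat d_1$ *collapses* if $\min_a\mu\{\hat d_1^{-1}(a)\}\to0$ in probability. It is *asymptotically a coin toss* if it collapses and each treatment is the majority treatment with probability tending to $1/2$.

**Theorem 1.** (Gaussian covariates). *Assume (M), with $\mu=N(0,I_k)$ and $\mathcal D$ the class of all linear rules $\operatorname{sign}\{g(x)^\top\theta\}$. Put $\gamma_n=k\log\log n/\log n$. There is an absolute constant $c_0>0$ such that the following hold.*

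*(a) If $\gamma_n\to\gamma\in(0,\infty)$, then*

$$
\Delta_n=n^{\gamma/2-1+o_p(1)}.
$$

*If $\gamma_n\to0$, then $\Delta_n\le n^{-1+o_p(1)}$.*

*(b) Suppose that $k\le n^{c_0}$, and that $\liminf\gamma_n>2b$ and $\tau_n=O(n^{b-1})$ for some $b>1/2$. Then $\hat d_1$ is asymptotically a coin toss.*

*(c) If $k\le n^{c_0}$ and $\liminf\gamma_n>2$, then $\hat d_1$ is asymptotically a coin toss whatever the treatment effect, and $\hat V_1(\hat d_1)\to\infty$ in probability.*

**Remark 1.** There are three regimes. For $\gamma<1$, the improved estimator is uniformly within $o_p(n^{-1/2})$ of the oracle. For $1<\gamma<2$, the regret is at most $n^{\gamma/2-1+o_p(1)}$ (Appendix C). This exponent cannot be improved, since by (b) a constant effect of size $n^{\gamma/2-1-\varepsilon}$ is ignored. For $\gamma>2$, learning fails. Yet in all three regimes, $\hat V_1-\hat V_0=o_p(n^{-1/2})$ uniformly over rules that give each treatment to a fraction bounded away from zero (Lemma A2).

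A bounded covariate distribution can have many more small subgroups than the Gaussian.

**Theorem 2.** (Covariates uniform on a ball). *Assume (M), with $k\ge2$ fixed, $\mu$ uniform on a ball and $\mathcal D$ the class of all linear rules. Then $n^{2/(k+1)}\Delta_n$ and its reciprocal are bounded in probability. If $k\ge4$ and $\tau_n=o(n^{-2/(k+1)}/\log n)$, then $\hat d_1$ is asymptotically a coin toss.*

Thus the uniform root-$n$ rate is lost with four covariates, although the problem is parametric and correctly specified. For other common classes, two covariates suffice for inconsistency.

**Theorem 3.** (Rectangles and trees). *Assume (M), with $k\ge2$ fixed and $\mu$ uniform on $[0,1]^k$. Let $\mathcal D$ be a fixed class of finite VC dimension containing every rule that treats exactly when $(x_1,x_2)$ lies in a given axis-parallel rectangle. Then $\hat d_1$ collapses, and $\hat V_1(\hat d_1)\to\infty$ in probability.*

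Decision trees of any fixed depth of at least four form such a class.

**Remark 2.** These results do not depend on knowing the propensity score. Suppose it is estimated by an intercept-only logistic model. The least squares residuals sum to zero on each $I_a(H)$, so the term $\hat\Gamma$ in equation (9) of Pan and Zhao (2021) vanishes. The least squares fit therefore solves that equation too, and gives the same value estimate. Consequently the passage from a fixed rule to the maximizer in their Remark 3 needs further conditions for the unaugmented method.

We now turn to the augmented estimator and drop (M). Equation (3) always has a solution, and its fitted values on $I(H)$ are unique. Hence $\hat V_2$ is defined on all of $\mathcal D$.

**Theorem 4.** (Uniform double robustness). *Let $\mu$ be arbitrary, let $g$ be any feature map with $q$ coordinates, and let $\mathcal D$ have VC dimension $v$. Put $\ell=(v+q)\log n$. Assume that $\rho\le\pi\le1-\rho$ for a fixed $\rho>0$, and that $E\{E(Y^2\mid X,A=a)\}$ is bounded for both $a$. The pilot may be fitted on the same data.*

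*(a) If $\pi$ is correct and $\mathbb P_n\hat Q_0(X,a)^2=O_p(1)$ for both $a$, then, whether or not the outcome model is correct,*

$$
\sup_{\mathcal D}|\hat V_2-V|=O_p\{(\ell/n)^{1/2}\}.
$$

*(b) Suppose the outcome model is correct and the residuals are conditionally sub-Gaussian with a bounded constant. Put $e_n^2=\mathbb P_n\sum_a\{\hat Q_0(X,a)-Q_0(X,a)\}^2$. Then, whether or not $\pi$ is correct,*

$$
\sup_{\mathcal D}|\hat V_2-V|=O_p\{(\ell/n)^{1/2}+e_n\}.
$$

*If $\pi$ is also correct, then $\sup_{\mathcal D}|\hat V_2-\hat V_0|=O_p\{\ell/n+e_n(\ell/n)^{1/2}\}$.*

**Remark 3.** The regret of a maximizer is at most twice the uniform error. With Gaussian covariates, (a) gives consistency whenever $k=o(n/\log n)$, even with the pilot $\hat Q_0=0$. In the settings of Theorems 2 and 3, it gives regret $O_p\{(\log n/n)^{1/2}\}$. The reason is that (3) is fitted at all the points where its predictions are used, so it never extrapolates.

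## 4 An example with one biomarker

Suppose that a budget allows at most half of the patients to be treated, and that rules treat an interval of biomarker values. This case is exactly critical. Write $V(-1)$ for the value of treating no one.

**Theorem 5.** *Assume (M), with $k=1$, $\mu$ uniform on $[0,1]$ and $\beta_0$ fixed. Let $\mathcal D$ consist of the rules that treat on an interval of length at most $1/2$. Put $\Gamma=V^*-V(-1)$ and $c_*=E|\epsilon_1-\epsilon_2|/2\approx0.564$. Let $\xi$ have the Fréchet law $P(\xi\le x)=\exp(-c_*/x)$, $x>0$. Then*

$$
\hat V_1(\hat d_1)\xrightarrow{D}\max\{V^*,\,V(-1)+\sigma\xi\},\qquad V^*-V(\hat d_1)\xrightarrow{D}\Gamma\, I(\sigma\xi>\Gamma).
$$

For example, let $\sigma=1$ and let the treatment effect be $2x-1$. The optimal rule treats $x>1/2$, and $\Gamma=1/4$. The learned rule loses this entire gain with limiting probability $1-\exp(-4c_*)\approx0.895$.

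## 5 Discussion

Pointwise efficiency does not ensure that a value estimator can safely be maximized. The augmentation that Pan and Zhao (2021) proposed for small samples can decide whether the learned rule is consistent.

Our negative results concern exact maximization. A heuristic optimizer may miss the narrow peaks of $\hat V_1$, in which case a better optimizer can give a worse rule. The threshold in Theorem 1 is asymptotic, and we have not assessed it by simulation. For fixed Gaussian dimension, Theorem 1(a) predicts no asymptotic failure. This agrees with the large-sample simulations of Pan and Zhao, which use four Gaussian variables.

In the designs studied here, requiring each region to have a fixed positive probability also removes the problem, by Lemma A2. This remedy is less general than augmentation. If both the rule and the outcome model have separate coefficients in two strata, $\hat V_1$ is a sum over strata. A rule can then meet the constraint in one stratum and exploit a small subgroup in the other.

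Extensions to nonlinear outcome models and to multi-stage regimes remain open.

## Appendix A: Preliminaries and large regions

Constants $c,C$ may change from line to line. They may depend on $\sigma$, and on $k$ when $k$ is fixed. We use the following standard facts.

- **(F1)** For an isotropic log-concave law, one-dimensional marginal densities are at most $1$. Two-dimensional marginal densities are at most an absolute constant (Lovász and Vempala, 2007).
- **(F2)** A log-concave density of variance one, with distribution function $F$, is at least $c\min(F,1-F)$ (Bobkov, 1999).
- **(F3)** An isotropic uniform law on a convex body in $\mathbb R^k$ is supported in the ball of radius $k+1$ (Kannan et al., 1995).
- **(F4)** For a class of sets with shatter coefficient $\mathcal S$, each of $\sup(P-\mathbb P_n)/P^{1/2}$ and $\sup(\mathbb P_n-P)/\mathbb P_n^{1/2}$ exceeds $u$ with probability at most $4\mathcal S(2n)e^{-nu^2/4}$ (Boucheron et al., 2005, Theorem 5.1).
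- **(F5)** Project a vector of independent centered sub-Gaussian variables, with bounded constants, onto a fixed $q$-dimensional space. The squared norm exceeds $C(q+u)$ with probability at most $e^{-u}$. This follows from a $1/2$-net of the sphere.
- **(F6)** If $E\psi^2$ is bounded, then $\sup_{\mathcal D}|(\mathbb P_n-P)[\psi I\{d(X)=a\}]|=O_p\{(v/n)^{1/2}\}$ (van der Vaart and Wellner, 1996, Sections 2.6 and 2.14). In particular, $\sup_{\mathcal D}|\hat V_0-V|=O_p\{(v/n)^{1/2}\}$.

Under (M), put $\ell=(v+k+1)\log n$. For linear rules, $v=k+1$.

**Lemma A1.** *There is an absolute $K\ge1$ such that, with probability tending to one, the following hold for all regions $H$ and both $a$.*

*(i) $U_a^\top G^+U_a\le K\ell$ and $Z_a^\top G_a^+Z_a\le K\sigma^2\ell$, where $+$ denotes the pseudoinverse.*

*(ii) For every $D=H\cap\{|f|\ge s\}$, with $f$ affine and $s\ge0$,*

$$
|I_a(D)|\ge n\mu(D)/4-K\ell,\qquad |I(D)|\le2n\mu(D)+K\ell.
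$$

*Proof.* Given the covariates, there are at most $2(n+1)^v$ sets $I(H)$. The quadratic forms in (i) are squared norms of projections of the signs and of the errors. Apply (F5) and a union bound, conditioning also on the treatments for the second form. The sets in (ii) have $\log\mathcal S(2n)\le C\ell$, so (ii) follows from (F4). ∎

Call $H$ *rare* if $\mu(H)<16K\ell/n$. On the event of Lemma A1, a rare region contains at most $33K\ell$ subjects, and a region that is not rare is regular for both arms. Define

$$
\kappa_a(H)^2=\sup_{f\text{ affine}}\ \sum_{I(H)}f(X_i)^2\Big/\sum_{I_a(H)}f(X_i)^2.
$$

Since $G_a^{-1}\preceq\kappa_a^2G^{-1}$, the Cauchy–Schwarz inequality gives

$$
|T_a(H)|\le\kappa_a(H)\,(U_a^\top G^{-1}U_a)^{1/2}(Z_a^\top G_a^{-1}Z_a)^{1/2}\le K\sigma\ell\,\kappa_a(H), \tag{6}
$$

where only the last inequality uses Lemma A1. Let $S\subset I_a(H)$ have $k+1$ elements, with barycentric coordinates $\lambda(x)$. Then $f(x)=\sum_S\lambda_i(x)f(X_i)$, so

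$$
\kappa_a(H)\le|I(H)|^{1/2}\max_{j\in I(H)}\|\lambda(X_j)\|. \tag{7}
$$

The *height* of $i\in S$ is the distance from $X_i$ to the affine hull of the other $k$ points. The number $|\lambda_i(x)|$ is the distance from $x$ to that hull, divided by the height.

**Lemma A2.** *With probability tending to one, the following bounds hold uniformly over regions that are not rare.*

*(i) $|T_a(H)|\le C\ell^2$ for half-spaces, when $\mu$ is standard Gaussian.*

*(ii) $|T_a(H)|\le C\ell$ for convex $H$, when $k$ is fixed and $\mu$ is uniform on a convex body.*

*(iii) $|T_a(H)|\le C_\rho\ell$ for $\mu(H)\ge\rho>0$, when $k$ is fixed and $\mu$ is uniform on a cube.*

*Proof.* Suppose that every affine $f$ satisfies $|f|\ge B^{-1}\max_{I(H)}|f(X_i)|$ on at least half the mass of $H$. By Lemma A1(ii), that part of $H$ contains at least $n\mu(H)/16$ subjects of arm $a$, while $|I(H)|\le3n\mu(H)$. Hence $\kappa_a(H)\le7B$. By (6), it remains to bound $B$.

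For (i) and (ii), use coordinates $z$ in which $\mu(\cdot\mid H)$ is isotropic. Let $R$ bound the norms of the sample points of $H$, and write $f=b+u^\top z$. By (F1) and Chebyshev's inequality,

$$
|f|\ge\max(\|u\|/4,\ |b|-\sqrt2\|u\|)
$$

with conditional probability at least $1/2$. Thus $B=7+4R$ works. In (ii), $R\le k+1$ by (F3).

In (i), the half-space has probability at least $1/n$. Its conditional mean has norm at most $C(\log n)^{1/2}$, and its conditional covariance is at least $cI/\log n$. Also $\max_i\|X_i\|\le C(k+\log n)^{1/2}$ with probability tending to one. Hence $R\le C\ell$.

For (iii), note that $\mu\{|f|<\varepsilon\sup_{[0,1]^k}|f|\}\le C\varepsilon$. ∎

## Appendix B: Proof of Proposition 1

We may assume that $k^8\eta$ and $k^2/n$ are below a small absolute constant, since otherwise the bound is trivial.

**Step 1: one subgroup.** Let $x_0,\dots,x_{k+1}$ be independent with an isotropic log-concave law. Regard $x_0$ as the control. Let $\Pi$ be the affine hull of $x_1,\dots,x_k$, and let $p$ be the probability of one side of $\Pi$.

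The sign of $\det\{g(x_1),\dots,g(x_{k+1})\}$ is symmetric, because exchanging two points reverses it. Resampling all $k+1$ points therefore changes the sign with probability $1/2$. Resample them one at a time. Each step changes the sign with probability $E\{2p(1-p)\}$, so

$$
E\min(p,1-p)\ge1/\{4(k+1)\}.
$$

Put $\delta=1/(8t)$. By (F2),

$$
P\{\operatorname{dist}(x_{k+1},\Pi)\le\delta\}\ge c\delta/k. \tag{8}
$$

Write the projection of $x_{k+1}$ onto $\Pi$ as $\sum_{i\le k}\alpha_ix_i$, with $\sum\alpha_i=1$. Let $k\ge2$, and let $h_i$ be the distance from $x_i$ to the affine hull of the other points among $x_1,\dots,x_k$. Then $Eh_i\le E\|x_1-x_2\|\le(2k)^{1/2}$.

The event in (8), together with $|\alpha_i|<\theta$, confines a two-dimensional projection of $x_{k+1}$ to a rectangle with sides $2\delta$ and $2\theta h_i$. By (F1), this happens for some $i$ with probability at most $Ck^{3/2}\delta\theta$. Take $\theta=c'k^{-5/2}$ with $c'$ small. Then, with probability at least $c\delta/k$, the event in (8) holds and every $|\alpha_i|\ge\theta$. For $k=1$ this is immediate, since $\alpha_1=1$.

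On this event, solving for $x_i$ shows that all $k+1$ heights of the treated simplex are at most

$$
h=\delta/\theta=Ck^{5/2}/t.
$$

Call such a simplex *flat*.

Independently of the treated points, $\operatorname{dist}(x_0,\Pi)\ge1/4$ with probability at least $1/2$, by (F1). Then $|\lambda_{k+1}(x_0)|\ge2t$, so (5) is a centered normal variable with standard deviation at least $\sigma t$. We conclude that

$$
P(\text{the simplex is flat and }T_1\ge\sigma t)\ge c/(kt). \tag{9}
$$

**Step 2: counts.** Put $m=k+2$. Let $N_j$ be the event that $H_j$ contains exactly $m$ subjects, exactly one of whom is a control. A binomial variable with integer mean $m$ equals its mean with probability at least $cm^{-1/2}$. Hence $p_0=P(N_j)\ge c2^{-k}$.

Let $E_j$ be the event that $N_j$ occurs, $T_1(H_j)\ge\sigma t$, and the treated simplex is flat in isotropic coordinates for $\mu(\cdot\mid H_j)$. The quantity $T_1$ is affine invariant, so (9) gives

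$$
P(E_j)\ge cp_0/(kt). \tag{10}
$$

For $i\ne j$, let $N_{ij}^s$ be the event that $N_i\cap N_j$ occurs with exactly $s$ shared subjects. The multinomial probability of these covariate counts is

$$
\frac{n!\,(\eta_{ij}y)^s\{(1-\eta_{ij})y\}^{2(m-s)}\{1-(2-\eta_{ij})y\}^{n-2m+s}}{s!\,\{(m-s)!\}^2\,(n-2m+s)!}.
$$

The treatment labels have the required form with probability at most $2^s(m2^{-m})^2$. Dividing by $p_0^2$ and using $ny=m$, we obtain

$$
P(N_{ij}^s)\le p_0^2(1-\eta_{ij})^{2(m-s)}\frac{(2\eta_{ij}m)^s}{s!}\exp(\eta m+Cm^2/n). \tag{11}
$$

**Step 3: pairs of subgroups.** We split $P(E_i\cap E_j)/\{P(E_i)P(E_j)\}$ into three contributions.

*No shared subjects.* Given $N_{ij}^0$, the two configurations are independent. The density of each point is at most $(1-\eta_{ij})^{-1}$ times that of the conditional law on its set. By (11), the contribution is at most $\exp(\eta m+Cm^2/n)\le1+C\eta k+Ck^2/n$.

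*Shared subjects, but different treated sets.* Each set then has a treated point outside the other set. Condition on everything except the positions of these two points. Flatness requires each to lie in a given slab of width $2h$. By (F1), this has probability at most $(4h)^2$. Summing (11) over $s\ge1$ gives at most $Cp_0^2\eta m$. By (10), the contribution is at most $Ck^8\eta$.

*Identical treated sets.* This requires $s\ge k+1$, which by (11) has probability at most $Cp_0^2(9\eta_{ij})^{k+1}$. A treated point in the intersection has density at most $1/\eta_{ij}$ times that of $\mu(\cdot\mid H_i)$. Flatness therefore has conditional probability at most $2h/\eta_{ij}$. The contribution is at most $Ck^{9/2}t(9\eta_{ij})^k$.

Finally, apply Chebyshev's inequality to $\sum_jI(E_j)/P(E_j)$, which has mean $M$. By (10), the diagonal terms contribute at most $C2^kkt/M$. ∎

## Appendix C: Proof of Theorem 1

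Let $S_a$ be the maximum of $T_a(H)$ over the rare regions $H=d^{-1}(a)$ that are regular for $a$.

**Lemma C1.** *In the setting of Theorem 1 or 2, let $\ell/n\to0$ and put $b_n=n\tau_n+(n\ell)^{1/2}+\ell^2$. If $P(S_1\ge t_n)\to1$ and $t_n/(\ell b_n)\to\infty$, then $\hat d_1$ is asymptotically a coin toss.*

*Proof.* We have

$$
n\{\hat V_0(d)-\hat V_0(-1)\}=\sum_iI\{d(X_i)=1\}\{Q_0(X_i,1)-Q_0(X_i,-1)+2\sigma A_i\epsilon_i\},
$$

which is $O_p(b_n)$ uniformly, by (F6). By (4) and Lemma A2, $n\{\hat V_1(d)-\hat V_0(-1)\}$ equals $T_a\{d^{-1}(a)\}+O_p(b_n)$ if $d^{-1}(a)$ is rare. It is $O_p(b_n)$ if neither region is rare. Both statements hold uniformly in $d$.

Choose $w$ with $w/b_n\to\infty$ and $w\ell/t_n\to0$. The pair $(S_1,S_{-1})$ is exchangeable. It therefore suffices to show that $P(|S_1-S_{-1}|\le w)\to0$, for then the rare region of $\hat d_1$ receives the treatment with the larger $S_a$.

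Condition on all covariates, all treatments and the control errors. This fixes $x=S_{-1}$, and we may assume $x\ge t_n$. The variable $S_1$ is a maximum of at most $e^\ell$ centered, jointly normal variables. Those with standard deviation at most $x/(4\ell^{1/2})$ all lie below $x/2$, except with probability $e^{-\ell}$.

For the others we use Nazarov's inequality (Chernozhukov et al., 2017). It states that the maximum of $J$ centered jointly normal variables, with standard deviations at least $s$, lies in a given interval of length $2w$ with probability at most $2w\{(2\log J)^{1/2}+2\}/s$. Here this is $O(w\ell/t_n)$. ∎

**Lower bound.** Suppose $k\le n^{c_0}$, with $c_0=1/1200$, and $0<2b'<\liminf\gamma_n$. We claim that

$$
P(S_1\ge\sigma n^{b'}\ell^3)\to1. \tag{12}
$$

Let $\bar\Phi$ be the normal tail function. Define $r$ by $\bar\Phi(r)=(k+2)/n$, and put $L^2=\max\{(\log\log n)^2,72\log k\}$. Take a maximal $(L/r)$-separated set of unit vectors $u_1,\dots,u_M$. Their projections form an $(L/r)$-net of the unit ball of $\mathbb R^{k-1}$, so $M\ge(r/L)^{k-1}$.

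Let $H_j=\{u_j^\top x>r\}$. Then $H_i\cap H_j\subset\{(u_i+u_j)^\top x>2r\}$. The latter set has probability $\bar\Phi(r')$ with $r'^2\ge r^2+L^2/4$. Since $e^{r^2/2}\bar\Phi(r)$ is decreasing, $\eta\le e^{-L^2/8}$.

Apply Proposition 1 with $t=n^{b'}\ell^3$. We have $k^8\eta\le e^{-L^2/72}\to0$ and $k^2/n\to0$. The last term tends to zero because $kL^2/\log n\to\infty$. For the first term there are two cases.

- If $k\le\log^2n$, then $M\ge n^{\{1/2-o(1)\}\gamma_n}$ and $2^kk\ell^3=n^{o(\gamma_n)}$.
- If $k>\log^2n$, then $r/L\ge4$ for large $n$, so $M\ge4^{k-1}$.

In both cases $2^kkt/M\to0$, which proves (12).

The complement of a rare half-space is not rare, so $n\Delta_n\ge S_1-C\ell^2$ by Lemma A2. This gives the lower bound in (a). Lemma C1 with $b'>b$ gives (b). Taking $b=1$ gives the coin toss in (c), and (12) with $b'>1$ gives the divergence.

**Upper bound.** Now let $\gamma_n\to\gamma\in[0,\infty)$, so that $k=o(\log n)$. By symmetry, consider the treated arm. Call a set of treated subjects *exposed* if it equals $I_1(H)$ for some half-space $H$.

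We first bound the expected number of exposed $k$-sets among $N$ Gaussian points, where $n/3\le N\le n$. The calculation is the usual one for Gaussian facets (see Böröczky et al., 2018; Leroux and Rademacher, 2023).

Given an exposed set, consider the cone of affine functions that are nonnegative on it and nonpositive on the other points. An extreme ray of this cone vanishes at exactly $k$ points. Hence the number of exposed $k$-sets is at most $2^k$ times the number of oriented hyperplanes through $k$ points with at most $k$ points on their positive side.

The centroid of $k$ Gaussian points is independent of their differences. So their hyperplane, randomly oriented, has offset distributed as $N(0,1/k)$. If $z$ is the offset, the mass $y=\bar\Phi(z)$ of the positive side has density $k^{1/2}e^{-(k-1)z^2/2}$. Mills' inequality gives

$$
e^{-z^2/2}\le Cy\{\log(e/y)\}^{1/2}\le C\max(y,1/N)(\log n)^{1/2}.
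$$

Also $P\{\operatorname{Bin}(N-k,y)\le k\}\le2^ke^{-Ny/4}$. The expected number of exposed $k$-sets is therefore at most

$$
C^k(\log n)^{k/2}\frac{N^k}{k!}\int_0^1(y^{k-1}+N^{1-k})e^{-Ny/4}\,dy\le C^k(\log n)^{k/2}=n^{\gamma/2+o(1)}. \tag{13}
$$

On the event of Lemma A1, a half-space with exactly $k+1$ treated subjects has probability at most $8K\ell/n$. All its points then have norm at least $r_0$, where $r_0^2=\{2+o(1)\}\log n$.

Fix $\varepsilon\in(0,1)$. For any hyperplane $\Pi$, Markov's inequality applied to $\exp\{(1-\varepsilon)\|X\|^2/2\}$ gives

$$
P\{\|X\|\ge r_0,\ \operatorname{dist}(X,\Pi)\le\delta\}\le2\delta\,\varepsilon^{-k/2}e^{-(1-\varepsilon)r_0^2/2}=\delta n^{-1+\varepsilon+o(1)}. \tag{14}
$$

Count the pairs $(S,i)$ in which $S$ is an exposed $(k+1)$-set, $i\in S$, $\|X_i\|\ge r_0$, and the height of $i$ is at most $\delta$. The set $S\setminus\{i\}$ is exposed in the sample with $i$ deleted, and that sample is independent of $X_i$. Condition on treatment labels for which more than $n/3+1$ subjects are treated. By (13) and (14), the expected count is at most $\delta n^{\gamma/2+\varepsilon+o(1)}$.

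Take $\delta=n^{-\gamma/2-2\varepsilon}$. With probability tending to one, every exposed $(k+1)$-set then has all its heights above $\delta$.

Any half-space with at least $k+1$ treated subjects contains such a set: perturb its normal to break ties, and then translate it inwards. The sample has diameter $n^{o(1)}$. So (6) and (7) give $|T_1(H)|\le n^{\gamma/2+2\varepsilon+o(1)}$ for all rare regular $H$. Lemma A2 covers the other regions. Since $\varepsilon$ is arbitrary, (a) follows. ∎

For the regret bound in Remark 1, note that a rule outside $\mathcal D_n$ has a rare region. By the Cauchy–Schwarz inequality, its value is within $O\{(\ell/n)^{1/2}\}$ of that of a constant rule. The regret is thus at most $2\Delta_n+O_p\{(\ell/n)^{1/2}\}$. This tends to zero whenever $\gamma<2$.

## Appendix D: Proofs of Theorems 2 and 3

**Proof of Theorem 2.** Put $M_n=n^{(k-1)/(k+1)}$. A cap of the ball with small probability $y$ has angular radius of order $y^{1/(k+1)}$. There are therefore at least $cM_n$ disjoint caps of probability $(k+2)/n$. Proposition 1 gives

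$$
P(S_1<\sigma t)\le Ct/M_n+C/n,\qquad t\ge1.
$$

With Lemma A2, this proves the lower bound on $\Delta_n$. With Lemma C1, it proves the coin toss statement, because $M_n\ge n^{3/5}$ for $k\ge4$.

For the upper bound, we cover caps at each scale, in the manner of Bárány and Larman (1988). For dyadic $s=1,2,4,\ldots$ up to $C\log n$, let $\mathcal C_s$ contain the caps with probability in $(s/(2n),s/n]$. Include all smaller caps in $\mathcal C_1$. Take a net of directions and double the angular radius. This gives at most $CM_n$ caps $D$, each of probability between $s/n$ and $Cs/n$, such that every member of $\mathcal C_s$ lies in one of them.

Fix $D$, and put $W=|I(D)|\sum_{I(D)}|\epsilon_i|$. For a $(k+1)$-set $S\subset I(D)$, let $\Lambda(S)=\sup_{x\in D}\|\lambda(x)\|$. Given $S\subset I(D)$, facts (F1) and (F3) yield

$$
P\{\Lambda(S)>u\}\le C/u,\qquad u>0. \tag{15}
$$

In (6), the two quadratic forms are at most $|I(D)|$ and $\sigma^2\sum_{I(D)}\epsilon_i^2$. Hence (7) gives

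$$
|T_1(H)|\le\sigma W\Lambda(S)\quad\text{whenever }H\subset D\text{ and }S\subset I_1(H).
$$

Suppose that a regular $H\in\mathcal C_s$ inside $D$ has $|T_1(H)|>\sigma t$. There are two cases.

*The cap has at least $2k+2$ treated subjects.* Then two disjoint sets $S,S'\subset I(D)$ both have $\Lambda>t/W$. Given that their points lie in $D$, the positions are independent of each other and of $W$. Summing (15) over such pairs bounds the probability by $Cs^{2k+6}/t^2$.

*The cap has fewer than $2k+2$ treated subjects.* Then some $S\subset I(D)$ has $\Lambda(S)>t/W$, and the following event $B_S$ occurs: some member of $\mathcal C_s$ inside $D$ contains fewer than $2k+2$ treated subjects outside $S$. This event does not involve the positions in $S$.

For $s\ge2$, each such member has a fixed positive fraction of the mass of $D$. Moreover, $D$ contains at least $s/4$ treated subjects outside $S$, except with probability $Ce^{-cs}$. Applying (F4) within $D$ gives $P(B_S)\le Ce^{-cs}$. This bound is trivial for $s=1$. By (15) and the Cauchy–Schwarz inequality, this case has probability at most

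$$
\frac Ct\sum_SP\{S\subset I(D)\}\,E\{WI(B_S)\mid S\subset I(D)\}\le\frac Ct\,s^{k+3}e^{-cs}.
$$

Summing over $D$ and $s$, we find that some rare regular cap has $|T_1(H)|>\sigma t$ with probability at most

$$
CM_n/t+CM_n(\log n)^{2k+6}/t^2.
$$

Take $t$ to be a large multiple of $M_n$. The control arm is symmetric, and Lemma A2 covers the other caps. ∎

**Proof of Theorem 3.** Put $y=(k+2)/n$ and $J=\lfloor(\log n)^{1/2}\rfloor$. For $l=1,\dots,J$, take the complete cells of a grid on $[0,1]^2$ with sides $y^{1/2}J^l$ and $y^{1/2}J^{-l}$. Extend them in the remaining coordinates. Since $J^J\le n^{1/4}$ for large $n$, this gives $M\ge cnJ$ sets.

Cells of one grid are disjoint. Cells of different grids have $\eta_{ij}\le1/J$, and $\sum_{j\ne i}\eta_{ij}\le J$. Because $k\ge2$, we get $\sum_{i\ne j}(9\eta_{ij})^k\le CM$. Apply Proposition 1 with $t=nJ^{1/2}$. With probability tending to one, some cell has $T_1\ge\sigma nJ^{1/2}$.

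Its complement contributes $O(\log n)$ by Lemma A2(iii), so the maximal estimate diverges. The same lemma shows that $\hat V_1$ is uniformly $O_p(1)$ over rules whose regions both have probability at least any fixed $\rho$. Hence $\hat d_1$ collapses. ∎

## Appendix E: Proof of Theorem 4

Fix $a$ and $H=d^{-1}(a)$. All vectors below are indexed by $I(H)$. Let $\mathcal L$ be the column space of the design matrix, and let $P_{\mathcal L}$ be the orthogonal projection onto it. Put $u_i=1-R_i/\pi_i$.

By (3), the fitted vector $\hat f$ is the projection of $\tilde Y$ onto $\mathcal L$ in the inner product with weights $w_i$. These weights are bounded above and below, so this projection has bounded Euclidean operator norm.

We always have $\|P_{\mathcal L}u\|\le Cn^{1/2}$. If $\pi$ is correct, the $u_i$ are independent, bounded and centered given the covariates. Then (F5) and a union bound over the sets $I(H)$ give

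$$
\sup_H\|P_{\mathcal L}u\|=O_p(\ell^{1/2}).
$$

For (a), $\hat V_2(d)$ equals $\hat V(d;0)$ plus the sum over arms of $u^\top\hat f/n$. The first term is uniformly within $O_p\{(v/n)^{1/2}\}$ of $V(d)$, by (F6). For the second,

$$
|u^\top\hat f|\le C\|P_{\mathcal L}u\|\,\|\tilde Y\|=O_p\{(n\ell)^{1/2}\}
$$

uniformly.

For (b), the vector $f_0=\{Q_0(X_i,a)\}$ lies in $\mathcal L$, and

$$
\tilde Y_i-f_{0i}=\frac{R_i}{\pi_i}\{Y_i-Q_0(X_i,a)\}+u_i\{\hat Q_0(X_i,a)-Q_0(X_i,a)\}.
$$

Condition on the covariates and treatments. By (F5) and the same union bound, the weighted projection of the first term has norm $O_p(\ell^{1/2})$ uniformly. The second term has norm at most $Cn^{1/2}e_n$. Hence $\|\hat f-f_0\|=O_p(\ell^{1/2}+n^{1/2}e_n)$ uniformly.

Finally, $\hat V_2-\hat V_0$ is the sum over arms of $(P_{\mathcal L}u)^\top(\hat f-f_0)/n$. The two bounds on $\|P_{\mathcal L}u\|$, together with (F6), give the two claims. ∎

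## Appendix F: Proof of Theorem 5

By Lemma A2, $\hat V_1(d)=V(d)+o_p(1)$ uniformly over intervals that are not rare. For a rare regular interval $H$, we have $\hat V_1(d)=V(-1)+T_1(H)/n+o_p(1)$, again uniformly. Both conclusions follow once we show that $S_1/n\xrightarrow{D}\sigma\xi$.

Suppose the treated points of a rare interval have range $r>0$. Then (6) and (7) give $|T_1(H)|\le C(\log n)^{5/2}/(nr)$. This is uniformly $o(n)$ when $r>n^{-2}\log^3n$. The expected number of triples of sample points with range at most $n^{-2}\log^3n$ tends to zero. We therefore need only consider intervals with exactly two treated subjects, adjacent in the ordered sample. All such intervals are rare, by Lemma A1(ii).

The spacings $X_{(j+1)}-X_{(j)}$ are proportional to independent standard exponential variables $\zeta_j$. These are independent of the ordered treatments and errors.

Suppose $A_{(j)}=A_{(j+1)}=1$. Consider the adjacent run of controls on the right if $\epsilon_{(j+1)}>\epsilon_{(j)}$, and on the left otherwise. Let $W_j$ be the sum of their distances from the nearer member of the pair, measured in units of the $\zeta$'s. Put

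$$
N_j=|\epsilon_{(j+1)}-\epsilon_{(j)}|\,W_j,
$$

and put $N_j=0$ for all other $j$.

The error of the fitted line interpolates $\sigma\epsilon_{(j)}$ and $\sigma\epsilon_{(j+1)}$. Up to an error $O_p(\log^2n)$, uniformly in $j$, the best interval for this pair includes the whole run on the rising side and no control on the other side. Therefore

$$
S_1=\sigma\max_jN_j/\zeta_j+o_p(n).
$$

Extend the independent sequences to all integers, and truncate runs at length $2\log_2n$. This changes the maximum by $o_p(n)$. Indeed, with probability tending to one no longer run occurs, and the $O(\log n)$ indices near the ends have $\zeta_j\ge n^{-1/2}$ and $N_j\le\log^5n$.

Now $N_j$ is independent of $\zeta_j$ and has a bounded second moment. The $l$th neighbor belongs to the run with probability $2^{-l}$ and lies at mean distance $l$. Thus

$$
EN_j\to\tfrac14E|\epsilon_1-\epsilon_2|\sum_{l\ge1}l2^{-l}=c_*.
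$$

For $x>0$, it follows that

$$
nP(N_j/\zeta_j>nx)=nE\{1-e^{-N_j/(nx)}\}\to c_*/x.
$$

These events have dependence range $O(\log n)$. Since $P(N_j>\log^5n)=O(n^{-3})$, any two distinct events occur together with probability $O(n^{-2}\log^{10}n)$.

By Arratia et al. (1989, Theorem 1), the probability that none occurs differs from its Poisson approximation by at most the sum, over neighboring pairs, of the joint probabilities and the products of the marginal probabilities. This sum is $O(n^{-1}\log^{11}n)$. Hence $P(\max_jN_j/\zeta_j\le nx)\to\exp(-c_*/x)$. ∎
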